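# WHEN CAN THE LAW OF THE SAMPLE MEAN BE ESTIMATED ALMOST SURELY?

Claude

*Autonomous unpublished manuscript*

*Abstract.* Some estimator of the law of the sample mean is a.s. consistent at all bounded, slowly varying perturbations of the tail of $X$ if and only if the truncated second moment of $X$ passes an explicit series test. A trimmed bootstrap is then such an estimator. Over the whole domain of attraction of the normal law, no estimator has smaller worst case a.s. error (in Kolmogorov distance up to shifts) than one that ignores the data. If an estimator is consistent in probability on this whole domain, then among its nonlacunary tail classes it is a.s. consistent only on those where the bootstrap with a fixed number of extremes deleted also is.

*Key words and phrases.* Bootstrap of the mean, strong consistency, trimmed sums, domain of attraction.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with nondegenerate law $P$, and let $P^{*n}$ be the law of $X_1+\dots+X_n$. An *estimator* is any sequence $H=\{H_n\}$ of measurable maps from $\mathbb R^n$ into the probability measures on $\mathbb R$. We write $H_n$ for $H_n(X_1,\dots,X_n)$, identify measures with their distribution functions, and put
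$$d(F,F')=\inf_{c}\sup_x|F(x+c)-F'(x)|.$$
We say that $H$ *works* a.s. (in probability) at $P$ if $d(H_n,P^{*n})\to0$ a.s. (in probability), and that it works on a class of laws if it works at each member. Thus no centering or norming is prescribed. Given integers $r_n$, the *trimmed bootstrap* $H^{(r_n)}$ discards the $r_n$ observations of largest absolute value, draws $n$ times with replacement from the others, and returns the conditional law of the sum of the draws, centered at its conditional mean. Efron's bootstrap is $H^{(0)}$.

Efron's bootstrap works a.s. if $EX^2<\infty$ [Bickel and Freedman (1981), Singh (1981)] and in probability on the domain of attraction of the normal law, DAN [Athreya (1986)]. Giné and Zinn (1989) proved the converses, for arbitrary nonrandom norming and random centering. [See Hall (1990) and Sepanski (1993) for random norming, and Mason and Shao (2001) for Student's statistic.] Arcones and Giné (1989) recovered a.s. convergence, under regularity conditions, by taking resamples of smaller size $m_n$, the target then being the law of a sum of $m_n$ terms. All these results concern particular procedures. We ask whether the gap between the two conditions of Giné and Zinn is the fault of the bootstrap, or whether the sample lacks the information needed to close it.

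A constant estimator works at any single $P$, so $P$ must be allowed to vary. Let the *tail class* $[P]$ consist of the nondegenerate laws that, outside some bounded interval, have the form $f(|x|)P(dx)$ with $f$ slowly varying and bounded away from $0$ and $\infty$. Both conditions of Giné and Zinn depend only on $[P]$.

It turns out that only part of the gap can be closed. For $P\in$ DAN, some estimator works a.s. on $[P]$ if and only if a series converges (Theorem 1). Theorem 4 gives the exact minimax a.s. error on a scale of subclasses of DAN; the transition occurs at a triple logarithm, and on DAN itself the value is $1/4$. Theorem 5 shows what a.s. consistency costs. For every estimator that works in probability throughout DAN there is a fixed $r$ such that $H^{(r)}$ works a.s. on each tail class in DAN on which that estimator does, lacunary tails excepted. Outside DAN no estimator works on $[P]$, even in probability (Theorem 6).

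The positive statements rest on strong laws for trimmed sums of a familiar kind. [See Mori (1977), Maller (1984) and Aaronson and Nakada (2003) for fixed trimming, where the integral in Theorem 5(a) originates, and Haeusler and Mason (1987) and Kesseböhmer and Schindler (2019) for intermediate trimming.] We prove the version we need. The main contribution is the lower bounds. They use Le Cam's contiguity and the device of choosing one bad law by coin tossing, as in Devroye (1983) and Antos and Lugosi (1998).

## 2. Results and proofs.

Put
$$G(x)=\Pr\{|X|>x\},\quad U(x)=EX^2I(|X|\le x),\quad V(x)=E(X^2\wedge x^2),\quad \varepsilon(x)=\frac{x^2G(x)}{V(x)},$$
with a subscript for the law when needed. Since $V(x)=2\int_0^xtG(t)\,dt$, we have for $0<x<y$
$$\log\frac{V(y)}{V(x)}=2\int_x^y\varepsilon(t)\frac{dt}t,\qquad \varepsilon(y)\le (y/x)^2\varepsilon(x).\tag{1}$$
In particular, $EX^2<\infty$ if and only if $\int_1^\infty\varepsilon(x)\,dx/x<\infty$.

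It is classical [e.g., Araujo and Giné (1980), Chapter 2] that $P\in$ DAN is equivalent to $\varepsilon(x)\to0$, and to slow variation of $U$ or of $V$. In that case $U\sim V$, and $x^2/V(x)$ has for large $x$ an inverse $a(t)$, regularly varying with exponent $1/2$. The function $\ell(t)=V(a(t))=a(t)^2/t$ is nondecreasing and slowly varying, and with $\mu=EX$,
$$d\big(P^{*n},N(0,\sigma_n^2)\big)\to0,\qquad \sigma_n^2=n(\ell(n)-\mu^2).\tag{2}$$
If moreover $EX^2=\infty$, then $\sigma_n\sim a(n)$, and every $Q\in[P]$ satisfies
$$G_Q\asymp G,\qquad V_Q\asymp V,\qquad \varepsilon_Q\asymp\varepsilon,\qquad a_Q\asymp a\tag{3}$$
at infinity. Finally, for $\kappa\ge1$,
$$d\big(N(0,v),N(0,\kappa v)\big)=D(\kappa):=\sup_{y>0}\big[\Phi(y)-\Phi(\kappa^{-1/2}y)\big].$$
[Take $c=0$ for one inequality. For the other, compare the largest masses that the two laws give to intervals of equal length.] The function $D$ increases continuously from $D(1)=0$ to $D(\infty)=1/2$.

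**THEOREM 1.** *Let $P\in$ DAN. If $EX^2=\infty$ and $\lambda>1$, define $x_m$ by $V(x_m)=\lambda^m$ and put $R_m(\lambda)=x_{m+1}/x_m$. The following are equivalent.*

(i) *Some estimator works a.s. on $[P]$.*

(ii) *For some nonrandom $r_n=o(n)$, $H^{(r_n)}$ works a.s. on $[P]$.*

(iii) *Either $EX^2<\infty$, or*
$$\sum_m e^{-R_m(\lambda)}<\infty\qquad\text{for every }\lambda>1.\tag{4}$$

Note that a law with infinite variance is in DAN exactly when the terms of (4) tend to zero for every $\lambda$.

**PROOF.** Obviously (ii) implies (i). For (iii) $\Rightarrow$ (ii) we need the following.

**LEMMA 2.** *Let $P\in$ DAN and let $k_j=o(2^j)$ be positive integers. For $2^j\le n<2^{j+1}$ put $r_n=k_j-1$ and $v_n=n(\ell(n/k_j)-\mu^2)$. Then the uniform distance between $H_n^{(r_n)}$ and $N(0,v_n)$ tends to $0$ in probability. It tends to $0$ a.s. if either*

(a) $\sum_je^{-k_j}<\infty$, *or*

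(b) $k_j\equiv k$ *and* $\int_1^\infty\varepsilon(x)^k\,dx/x<\infty$.

**PROOF OF LEMMA 2.** Fix $\eta\in(0,1)$ and write $t=2^j$, $k=k_j$, $s=t/k$, $b=b_j=\eta a(s)$. Then $tV(b)\le kb^2/\eta^2$. Put
$$\bar\varepsilon(b)=b^{-2}\int_0^b2u\,\varepsilon(u)\,du,\qquad \rho_j=4e\,\bar\varepsilon(b)/\eta^2,$$
so that $\rho_j\to0$. By (1), $\varepsilon(b)\le2\bar\varepsilon(b)$. Also
$$E(X^4\wedge b^4)=\int_0^b4u^3G(u)\,du\le2b^2V(b)\bar\varepsilon(b).$$

The number of $i\le 2t$ with $|X_i|>b$ is binomial with mean at most $k\rho_j/e$, so it reaches $k$ with probability at most $\rho_j^k$. Next, $W_n=\sum_{i\le n}X_i^2\wedge b^2$ satisfies $\operatorname{Var}W_{2t}\le kb^4\rho_j/e$. For independent centered summands bounded by $M$ with total variance at most $B$, Bennett's maximal inequality bounds the probability that some partial sum exceeds $x$ in absolute value by $2(eB/Mx)^{x/M}$. Hence
$$\Pr\Big\{\max_{n\le2t}|W_n-nV(b)|>kb^2\Big\}\le2\rho_j^k.$$
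Let $T_n$ be the sum of the squares of the retained observations. Outside an event of probability at most $3\rho_j^k$, for all $t\le n<2t$, the retained observations are bounded by $b$ and $W_n-kb^2\le T_n\le W_n$. Therefore
$$|T_n-nV(b)|\le2kb^2\le2\eta^2n\ell(s).\tag{5}$$

Under (a), $\sum_j\rho_j^{k_j}<\infty$. The same holds under (b): we have $b_{j+1}\ge\sqrt2\,b_j$, and by Jensen's inequality
$$\sum_j\bar\varepsilon(b_j)^k\le\int_0^\infty2u\,\varepsilon(u)^k\sum_{j:\,b_j\ge u}b_j^{-2}\,du<\infty.$$

Now $V(b)\sim\ell(s)\sim\ell(n/k)$ and $\eta$ is arbitrary. So, in the asserted mode of convergence, $T_n\sim n\ell(n/k)$ and the largest retained square is $o(T_n)$. The mean of the retained observations tends to $\mu$ a.s., because $E|X|<\infty$ and $r_n=o(n)$. Thus the bootstrap sum has conditional variance $(1+o(1))v_n$ and summands uniformly $o(v_n^{1/2})$. The Berry–Esseen theorem gives the lemma. □

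If $EX^2<\infty$, (ii) follows from Lemma 2(b) with $k=1$. So assume from now on that $EX^2=\infty$. Put $t_m=x_m^2/\lambda^m$, so that
$$a(t_m)=x_m,\qquad\ell(t_m)=\lambda^m,\qquad t_{m+1}/t_m=R_m^2/\lambda\to\infty.$$

Suppose (4) holds. For $t_{m+1}\le2^j<t_{m+2}$ let $k_j(\lambda)=\lfloor2^j/t_m\rfloor$. Then $\ell(2^j)\le\lambda^2\ell(2^j/k_j(\lambda))$. For given $m$ the numbers $2^j/t_m$ are at least $R_m^2/\lambda$ and double with $j$, so
$$\sum_je^{-k_j(\lambda)}\le C\sum_me^{-R_m^2/\lambda}<\infty.$$
Choose $J_1<J_2<\cdots$ with $\sum_{j\ge J_i}\exp(-k_j(1+1/i))\le2^{-i}$, and set $k_j=\min(j,k_j(1+1/i))$ for $J_i\le j<J_{i+1}$. Then Lemma 2(a) applies, and $\ell(n/k_j)\sim\ell(n)$ for $2^j\le n<2^{j+1}$. By (1), the last relation says that
$$\int_{a(n/k_j)}^{a(n)}\varepsilon(x)\frac{dx}x\to0.$$
Multiplying the endpoints by bounded factors changes this integral by $o(1)$, so by (3) the relation holds for every $Q\in[P]$. Hence $v_n\sim\sigma_n^2$ for every such $Q$, and (ii) follows from (2).

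For (i) $\Rightarrow$ (iii) we use a lemma that will also give Theorem 4.

**LEMMA 3.** *Let $\xi$ be a random element, let $B_m$ be decreasing measurable sets with $q_m=\Pr\{\xi\in B_m\}\le1/2$, and let $n_m$ be strictly increasing integers such that*
$$\sup_mn_mq_{m+1}<\infty,\qquad\sum_me^{-2n_mq_m}=\infty.$$
*For each sequence $\theta=(\theta_m)$ of zeros and ones let $Q_\theta$ be the law of $g_\theta(\xi)$, where $g$ is jointly measurable and, off $B_m$, depends on $\theta$ only through $(\theta_i)_{i<m}$. Suppose there are numbers $w_m(\theta)>0$, depending only on $(\theta_i)_{i\le m}$, such that:*

- *$d(Q_\theta^{*n_m},N(0,w_m(\theta)))\to0$ for each $\theta$;*
- *changing $\theta_m$ from $0$ to $1$ multiplies $w_m$ by at least $\kappa_m$, where $\kappa_m\to\kappa\in(1,\infty]$.*

*Then for every estimator $H$ there is a $\theta$ such that, under $Q_\theta$,*
$$\limsup_nd(H_n,Q_\theta^{*n})\ge D(\kappa)/2\quad\text{a.s.}$$

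**PROOF OF LEMMA 3.** Let $\xi_i$ be independent copies of $\xi$, put $X_i=g_\theta(\xi_i)$, and let $A_m=\{\xi_i\notin B_m\text{ for all }i\le n_m\}$. Then $\Pr A_m\ge e^{-2n_mq_m}$, and for $m<l$,
$$\Pr(A_m\cap A_l)=(1-q_l)^{-n_m}\Pr A_m\Pr A_l\le C\Pr A_m\Pr A_l.$$
By the Kochen–Stone (1964) lemma, $\Pr\{A_m\text{ i.o.}\}>0$. By the Hewitt–Savage law this probability is $1$.

Fix a sequence $(\xi_i)$ in this event and choose $\theta$ by fair coin tossing. If $A_m$ occurs, $H_{n_m}$ is a function of $(\theta_i)_{i<m}$. By the triangle inequality, for large such $m$ at least one of the two values of $\theta_m$ gives
$$d\big(H_{n_m},N(0,w_m(\theta))\big)\ge D(\kappa_m)/2.$$
This event depends only on $(\theta_i)_{i\le m}$ and has conditional probability at least $1/2$ given $(\theta_i)_{i<m}$. By Lévy's conditional Borel–Cantelli lemma it occurs infinitely often for almost every $\theta$. Fubini's theorem finishes the proof. □

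Suppose now that (4) fails. Since
$$R_m(\lambda^2)=R_{2m}(\lambda)R_{2m+1}(\lambda)\ge\min\big(R_{2m}(\lambda)^2,R_{2m+1}(\lambda)^2\big),$$
there is a $\lambda>1$ with $\sum_me^{-R_m(\lambda)^2}=\infty$. Let $m$ run from a large $m_0$. Put
$$h_m(x)=\sin^2\big(\pi\log_\lambda V(|x|)\big)\,I(x_m<|x|\le x_{m+1}),\qquad h_\theta=\sum_m\theta_mh_m.$$
Fix $\tau\in(0,1/2]$. Let $\xi=(Y,Y',W)$ have independent coordinates, with $Y,Y'$ of law $P$ and $W$ uniform on $(0,1)$. Set $g_\theta=Y'$ if $W<\tau h_\theta(Y')$ and $g_\theta=Y$ otherwise. Then
$$dQ_\theta/dP=1-\tau Eh_\theta(X)+\tau h_\theta\in[1-\tau,1+\tau].$$
This density is a Lipschitz function of $\log V(|x|)$, hence slowly varying. So $Q_\theta\in[P]$.

Take $B_m=\{|Y'|>x_m\}$ and $n_m=\lfloor t_{m+1}\rfloor$. Then $q_m=\varepsilon(x_m)/t_m$, so $n_mq_{m+1}\le1$ and $2n_mq_m\le R_m^2$. Let $\theta^m$ be $\theta$ with all coordinates after the $m$th set to $0$, and put
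$$w_m(\theta)=n_mU_{Q_{\theta^m}}(x_{m+1}).$$
On $[-x_{m+1},x_{m+1}]$ the densities of $Q_\theta$ and $Q_{\theta^m}$ differ by at most $G(x_{m+1})$. Also $a_{Q_\theta}(n_m)\asymp x_{m+1}$ by (3). Hence $w_m(\theta)\sim\sigma_{n_m}^2(Q_\theta)$, and (2) gives the normal approximation required in Lemma 3.

Finally, $w_m/n_m\le2\lambda^{m+1}$, and changing $\theta_m$ from $0$ to $1$ increases $w_m/n_m$ by
$$\tau EX^2h_m(X)-\tau U(x_{m+1})Eh_m(X)\ge\tfrac12\tau\big(\lambda^{3/4}-\lambda^{1/4}-o(1)\big)\lambda^m.$$
Here we used $U\sim V$ and the fact that $h_m\ge1/2$ where $m+\frac14\le\log_\lambda V\le m+\frac34$. Thus Lemma 3 applies with some $\kappa>1$, and (i) fails. □

Next we measure the error that cannot be avoided. For $0\le c\le\infty$ let
$$\mathscr D_c=\Big\{P\in\mathrm{DAN}:\ \limsup_{x\to\infty}\varepsilon(x)\log\log\log x\le c\Big\},$$
so that $\mathscr D_\infty=$ DAN.

**THEOREM 4.** *Let $0\le c\le\infty$. There is an estimator such that, for every $P\in\mathscr D_c$,*
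$$\limsup_nd(H_n,P^{*n})\le D(e^c)/2\quad\text{a.s.},$$
*and for every estimator there is a $P\in\mathscr D_c$ such that*
$$\limsup_nd(H_n,P^{*n})\ge D(e^c)/2\quad\text{a.s.}$$
*For $c=0$ the first bound is attained by a trimmed bootstrap with $r_n\sim2\log\log n$. For $c=\infty$ it equals $1/4$ and is attained by an estimator that ignores the data.*

**PROOF.** Let $c<\infty$ and apply Lemma 2(a) with $k_j=\lceil2\log j\rceil$. Write
$$s=n/k_j,\qquad \varepsilon^*=\sup_{x\ge a(s)}\varepsilon(x),\qquad L=\log\big(\ell(n)/\ell(s)\big).$$
By (1),
$$L\le\varepsilon^*\log\big(a(n)^2/a(s)^2\big)=\varepsilon^*(\log k_j+L).$$
Since $\log k_j\sim\log\log\log a(s)$, we get $\limsup L\le c$. So all limit points of $\sigma_n^2/v_n$ lie in $[1,e^c]$. Up to a uniform $o(1)$, the distribution function of $N(0,\sigma_n^2)$ then lies between those of $N(0,v_n)$ and $N(0,e^cv_n)$. Therefore
$$H_n(x)=\tfrac12\big[H_n^{(r_n)}(x)+H_n^{(r_n)}(e^{-c/2}x)\big]$$
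satisfies the first bound. For $c=\infty$ take $H_n=\frac14\delta_{-n}+\frac12\delta_0+\frac14\delta_n$ and note that $\sigma_n=o(n)$.

For the second bound we may assume $c>0$. Put $\gamma(s)=c/\log\log s$ if $c<\infty$, and $\gamma(s)=(\log\log s)^{-1/2}$ if $c=\infty$. Starting from a large $m_0$, let
$$s_{m_0}=m_0,\qquad s_{m+1}=s_m+\log(\tfrac12\log m).$$
Then $s_m\sim m\log\log m$, so $\int_{s_m}^{s_{m+1}}\gamma\to c$. Write $\theta(s)=\theta_m$ for $s_m\le s<s_{m+1}$, and set
$$M(s)=\exp\int_{m_0}^s\theta(u)\gamma(u)\,du,\qquad y(s)^2=e^s\gamma(s)M(s).$$
The function $y$ is continuous and increasing, and $\log y(s)\sim s/2$.

Let $\xi$ consist of a standard exponential variable $S$ and an independent random sign. Give $g_\theta$ that sign, and let
$$|g_\theta|=\theta(S)y(S)\ \text{ if }S\ge m_0,\qquad |g_\theta|=(1-e^{-m_0})^{-1/2}\ \text{ if }S<m_0.$$
Then $Eg_\theta^2I(S\le s)=M(s)$ for $s\ge m_0$. For large $s$, the law $Q_\theta$ has $G(y(s))\le e^{-s}$ and $V(y(s))\ge M(s)$, whence $\varepsilon(y(s))\le\gamma(s)$. So $Q_\theta\in\mathscr D_c$.

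Take $B_m=\{S\ge s_m\}$, $n_m=\lfloor e^{s_{m+1}}\rfloor$ and $w_m=n_mM(s_{m+1})$. Then $n_mq_{m+1}\le1$, $2n_mq_m\le\log m$, and we may take $\kappa_m\to e^c$.

It remains to check the normal approximation. Put $s=s_{m+1}$ and $K=\frac12\log(1/\gamma(s))$. With probability at least $1-e^{-K}\to1$, none of the first $n_m$ observations has $S>s+K$. The variable $g_\theta I(S\le s+K)$ is symmetric, and its variance lies between $M(s)$ and $e^{K\gamma(s)}M(s)\sim M(s)$. Its square is at most
$$y(s+K)^2\le e^s\gamma(s)^{1/2}M(s+K)=o(w_m).$$
Hence $d(Q_\theta^{*n_m},N(0,w_m))\to0$, and Lemma 3 applies. □

The trimming in Theorem 1 depends on $P$, and the estimators of Theorem 4 are designed for a given $\mathscr D_c$. One would prefer to improve on Efron's bootstrap without giving up its consistency in probability on all of DAN. Deleting a fixed number of extremes does this, and the next theorem shows that essentially nothing does more. Call $P$ *nonlacunary* if $X$ is unbounded and
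$$\limsup_{x\to\infty}G(2x)/G(x)<1.$$
This holds whenever $G$ is regularly varying with negative exponent.

**THEOREM 5.** (a) *For each fixed $r\ge0$, $H^{(r)}$ works in probability on DAN. It works a.s. at $P\in$ DAN if and only if*
$$\int_1^\infty\varepsilon(x)^{r+1}\,\frac{dx}x<\infty.\tag{6}$$

(b) *Let $H$ be any estimator that works in probability on DAN. Then there is an integer $r$, depending only on $H$, with the following property: if $P\in$ DAN is nonlacunary and $H$ works a.s. on $[P]$, then so does $H^{(r)}$.*

**PROOF.** (a) By Lemma 2, only the necessity of (6) remains to be shown. If (6) fails, then $EX^2=\infty$, and $\sum_j\varepsilon(a(2^j))^{r+1}=\infty$ by (1). Consider the events that at least $r+1$ of the $|X_i|$, $2^{j-1}<i\le2^j$, exceed $a(2^j)$. They are independent, with probabilities of order $\varepsilon(a(2^j))^{r+1}$. So a.s., for infinitely many $n$, some retained observation exceeds $a(n)$ in absolute value.

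Now argue as in Giné and Zinn (1989). The array of bootstrap draws divided by $a(n)$ is a.s. infinitesimal. By the converse central limit theorem, if its shifted row sums had a normal limit, the expected number of draws exceeding $a(n)$ in absolute value would tend to $0$. But this number is at least $1$ infinitely often.

(b) Suppose no such $r$ exists. By (a) and (3), for every integer $L\ge1$ there is then a nonlacunary $P_L\in$ DAN such that
$$\int_1^\infty\varepsilon_{P_L}(x)^L\,\frac{dx}x=\infty\quad\text{and}\quad H\text{ works a.s. on }[P_L].$$
We will construct a law in DAN at which $H$ does not work in probability. Let $\hat\sigma_n$ be the interquartile range of $H_n$ divided by that of $N(0,1)$. By (2), if $H$ works at a law in DAN, then $\hat\sigma_n/\sigma_n\to1$ in the same mode.

We build compactly supported finite measures $\delta_1=M_0\le M_1\le\cdots$, integers $1=n^{(0)}<n^{(1)}<\cdots$ and numbers $1=y^{(0)}<y^{(1)}<\cdots$, with $M_k$ carried by $[-y^{(k)},y^{(k)}]$. Write $|M|$ for total mass and $U_M(x)=\int_{|u|\le x}u^2\,dM$.

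*Step $k$.* Put $L=10\cdot4^k$, $P=P_L$ and $\eta_k=2^{-k}/(100\,n^{(k-1)})$. Choose $z>2y^{(k-1)}$ such that
$$U_P(u)-U_P(u/2)\le U_P(u)/k\qquad\text{for }u\ge z.\tag{7}$$
Then choose $c>0$ with $cU_P(z)\le1$ and $cG_P(z)\le\eta_k$. Let
$$M=M_{k-1}+cP|_{\{|u|>z\}},\qquad Q=M/|M|\in[P].$$
In the rest of this step $G,V,\varepsilon$ refer to $Q$. There is a $\beta>0$ with $G(u)-G(2u)\ge\beta G(u)$ for large $u$.

For large $j$ put
$$y=y_j=2^{(k+2)j},\qquad x=2^{-k}y,\qquad n=n_j=\lfloor y^2/V(y)\rfloor.$$
Split $I=\{x<|u|\le y\}$ into the $k$ shells $I_i=\{2^{i-1}x<|u|\le2^ix\}$. Each satisfies $Q(I_i)\ge\beta G(y)$. Let $M'$ equal $M$ on $[-x,x]$, vanish off $[-y,y]$, and on each $I_i$ be the multiple of $M$ for which
$$\int_{I_i}u^2\,dM'=U_M(x)/k.$$
Put $Q'=M'/|M'|$.

As $j\to\infty$ we have $nG(x)\le4^k\varepsilon(x)\to0$, while $M'(I)\le U_M(x)/x^2\le|M|\,4^kV(y)/y^2$. Therefore $|M'|/|M|\to1$ and
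$$nQ'(I)\le4^k+o(1).\tag{8}$$
Moreover, with a constant $C\ge1$ independent of $j$,
$$\frac{dQ'}{dQ}\le\frac1{1-G(x)}\ \text{ off }I,\qquad\frac{dQ'}{dQ}\le\frac{Q'(I)}{\beta G(y)}\le\frac C{\varepsilon(y)}\ \text{ on }I.$$
So on samples of size at most $n$ with at most $l$ points in $I$, the likelihood ratio of $Q'$ to $Q$ is at most
$$(1+o(1))\,(C/\varepsilon(y))^l.\tag{9}$$

Let $E_j=\{\hat\sigma_{n_j}^2>1.5\,y_j^2\}$ and $Z_j=\Pr_Q(E_j\mid X_1,\dots,X_{n_{j-1}})$. Since $H$ works a.s. at $Q$ and $\sigma_{n_j}\sim y_j$, only finitely many $E_j$ occur. By Lévy's lemma, $\sum_jZ_j<\infty$ a.s. under $Q$. On the other hand, the numbers
$$\zeta_j=\tfrac1{20}\big(\varepsilon(y_j)/C\big)^L$$
have infinite sum, by (1) and (3). For every $A>0$,
$$\sum_j\zeta_j\Pr\nolimits_Q\Big\{Z_j>\zeta_j,\ \sum_iZ_i\le A\Big\}\le A.$$
Hence $\liminf_j\Pr_Q\{Z_j>\zeta_j\}\le\Pr_Q\{\sum_iZ_i>A\}$. Letting $A\to\infty$, we find a sequence of $j$'s along which $\Pr_Q\{Z_j>\zeta_j\}\to0$.

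Along this sequence, cover $E_j$ by four events and bound their probabilities under $Q'$:

1. One of the first $n_{j-1}$ observations is in $I$. By (8) and $n_{j-1}/n_j\to4^{-k-2}$, the probability is at most $1/16+o(1)$.
2. More than $L$ of the first $n_j$ observations are in $I$. By (8), the probability is at most $1/10+o(1)$.
3. None of the first $n_{j-1}$ observations is in $I$, and $Z_j>\zeta_j$. By (9) with $l=0$, the probability is $o(1)$.
4. $E_j$ occurs, $Z_j\le\zeta_j$, and at most $L$ of the first $n_j$ observations are in $I$. Since $\Pr_Q(E_j\cap\{Z_j\le\zeta_j\})\le\zeta_j$, (9) bounds the probability by $1/20+o(1)$.

Also $U_{M'}(y)=2U_M(x)\sim2|M|V(y)$. So we can fix $j$ with $x>z$, $n>n^{(k-1)}$, $|M'|-|M_{k-1}|\le2\eta_k$, and
$$\Pr\nolimits_{Q'}\{\hat\sigma_n^2\le1.5\,y^2\}\ge3/4,\qquad nU_{M'}(y)/|M'|\ge1.9\,y^2.\tag{10}$$
Set $M_k=M'$, $n^{(k)}=n$, $y^{(k)}=y$. This completes step $k$.

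Let $M_\infty=\lim M_k$ and $Q_\infty=M_\infty/|M_\infty|$. The second moment at least doubles at each step, so $Q_\infty$ has infinite variance.

We claim that $Q_\infty\in$ DAN. Write $U=U_{M_\infty}$. For large $u$, the set $\{u/2<|v|\le u\}$ receives mass from at most one step $k$, because $z>2y^{(k-1)}$. In the notation of that step, the measure $cP$ contributes to $U(u)-U(u/2)$ only if $u'=u\wedge x>z$. By (7) its contribution is then at most $cU_P(u')/k$, and
$$cU_P(u')\le1+c\big(U_P(u')-U_P(z)\big)\le U(u).$$
In addition the set meets at most two shells $I_i$, and each contributes at most $U(u)/k$. Thus $U(u)-U(u/2)\le3U(u)/k$. Hence $U$ is slowly varying, as claimed.

Finally, $|M_\infty|-|M_k|\le1/(50\,n^{(k)})$. With $n=n^{(k)}$ and $y=y^{(k)}$, (10) therefore gives
$$\Pr\nolimits_{Q_\infty}\{\hat\sigma_n^2\le1.5\,y^2\}\ge0.7,\qquad nV_{Q_\infty}(y)\ge1.8\,y^2.$$
The second inequality implies $a_{Q_\infty}(n)\ge y$, and so $a_{Q_\infty}(n)^2\ge1.8\,y^2$. Hence $\hat\sigma_n/\sigma_n$ does not tend to $1$ in probability under $Q_\infty$, a contradiction. □

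Our last theorem shows that the second condition of Giné and Zinn is necessary for every method. Since (4) implies $P\in$ DAN, it also removes that hypothesis from Theorem 1.

**THEOREM 6.** *If $P\notin$ DAN, no estimator works in probability on $[P]$.*

**PROOF.** Suppose $H$ does. Let $\varepsilon_0=\limsup\varepsilon(x)>0$, fix $\tau\in(0,1/2]$, and put $\kappa=\tau\varepsilon_0/1000$. Let $g$ equal $1$ on $[-\frac14,\frac14]$, vanish off $(-\frac12,\frac12)$, and be linear in between. Define
$$C_x(F)=\sup_c\int g\big((u-c)/x\big)\,F(du).$$
Then $C_x(F*F')\le C_x(F)$ and $|C_x(F)-C_x(F')|\le2d(F,F')$.

Fix $K\ge1$ and $Q=fP\in[P]$ with $1/2\le f\le2$. Let $x\to\infty$ along a sequence on which $\varepsilon(x)\to\varepsilon_0$, and put $n=\lfloor x^2/(320V(x))\rfloor$. Choose $x'$ with $G(x')\le G(x)/2$. Let $h(u)=1$ for $x\le|u|\le x'$, and let $h$ fall linearly in $\log|u|$ to $0$ at $|u|=e^{-K}x$ and $|u|=e^Kx'$. Set
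$$p=\tau Eh(X),\qquad Q'=(1-p)Q+\tau hP.$$
Then $np\le nG(e^{-K}x)\le e^{2K}$ and $\int(dQ'/dQ)^2dQ\le1+p$. By the Cauchy–Schwarz inequality, events depending on $n$ observations whose $Q$-probability tends to $0$ also have $Q'$-probability tending to $0$. Hence
$$d(H_n,Q^{*n})\to0\quad\text{in }Q'\text{-probability}.\tag{11}$$

Put $F=Q^{*n}$. Truncation at $x$ and Chebyshev's inequality give
$$C_x(F)\ge1-16nV_Q(x)/x^2\ge0.9.$$
A $Q'$-sample arises from a $Q$-sample by replacing each term, independently with probability $p$, by a draw from $\tau hP/p$. The sum of the removed terms is bounded in probability, hence negligible compared with $x$. The sum of the new terms is independent of the $Q$-sample. Its law is within $np^2\to0$, in total variation, of the compound Poisson law with Lévy measure $n\tau hP$.

For large $x$ this Lévy measure dominates a measure of mass $\kappa$ carried by $\{|u|>x\}$. Let $\pi$ be the compound Poisson law of the latter. Translates of $g(\cdot/x)$ by more than $x$ have disjoint supports, so
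$$C_x(Q'^{*n})-o(1)\le C_x(F*\pi)\le e^{-\kappa}C_x(F)+\kappa e^{-\kappa}\big(1-C_x(F)\big)+\kappa^2/2\le C_x(F)-0.7\kappa.$$
Together with (11) this gives, for all large $x$ in the sequence,
$$\Pr\nolimits_{Q'}\{d(H_n,Q'^{*n})\ge\kappa/4\}\ge3/4.\tag{12}$$

Now iterate, starting from $Q_0=P$. At step $k$ take $Q=Q_{k-1}$ and $K=k$, obtaining $h_k$, $p_k$, $n_k$ and $Q_k=Q'$ that satisfy (12). Choose $x$ so large that the support of $h_k$ lies beyond that of $h_{k-1}$, $n_k>n_{k-1}$, and $n_{k-1}p_k\le2^{-k}\kappa/100$ (with $n_0=1$).

All the densities $dQ_k/dP$ lie in $[1-\tau,1+\tau]$. They converge to a density which is slowly varying, because $h_k$ is $(1/k)$-Lipschitz in $\log|u|$. So the limit law $Q_\infty$ is in $[P]$. Samples of size $n_k$ from $Q_k$ and from $Q_\infty$ are within $\kappa/100$ in total variation. By (12), $H$ does not work in probability at $Q_\infty$, a contradiction. □

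**REMARK 7.** All the cases occur among regularly varying tails. Let $\phi$ decrease to $0$ and vary slowly, with $\int^\infty\phi(t)\,dt/t=\infty$, and for large $x$ let
$$G(x)=x^{-2}\phi(x)\exp\Big(2\int_{x_0}^x\phi(t)\,\frac{dt}t\Big).$$
Then $\varepsilon\sim\phi$, so $P$ is a nonlacunary law in DAN with infinite variance.

- If $\phi(x)=(\log x)^{-\beta}$, $0<\beta\le1$, then $H^{(r)}$ works a.s. exactly when $(r+1)\beta>1$. By Theorem 5(b), no estimator that works in probability on DAN works a.s. on all these tail classes.
- If $\phi(x)=1/\log\log x$, then $[P]\subset\mathscr D_0$, so a trimmed bootstrap works a.s. on $[P]$. But every estimator that does so fails in probability somewhere in DAN.
- If $\phi(x)=1/\log\log\log x$, then $R_m(\lambda)=(\log m)^{(\log\lambda)/2+o(1)}$. So (4) fails for $\lambda<e^2$, and no estimator works a.s. on $[P]$.

**REMARK 8.** The bad laws in Theorems 1 and 6 have densities with respect to $P$ in $[1-\tau,1+\tau]$, with $\tau$ as small as we please. The positive results hold without the shift in $d$, for the law of $\sum_{i\le n}(X_i-EX)$. The negative results concern the unstudentized sum, and do not affect self-normalized methods such as that of Romano and Wolf (1999).
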